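# When does a finite history suffice for transfer entropy in continuous time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous time transfer entropy rate of Spinney, Prokopenko and Lizier conditions on a window of the target's past. We ask when a finite window gives the exact full-history rate. The target is driven without feedback by a stationary source, which need not be Markov or mixing, and the source window covers the range of the coupling. For a Cox spike train whose rate fluctuates between two positive bounds, the answer is never: the transfer entropy rate strictly decreases with the window length, however short the coupling. This extends to relative refractoriness, for windows longer than the refractory period. It also extends to irreducible finite-state jump processes with rates bounded in the same way, provided that the product of the rates around some cycle fluctuates. For Cox rates with an exponential moment, a lower tail condition still excludes every finite window, and a model of multiplicative inhibition shows that this condition is sharp. For a square-integrable signal in white noise the answer is complete: a window of length $s$ is exact if and only if the signal is Gaussian with spectral density $\hat k/(1-\hat k)$, where $k$ is supported in $[-s,s]$.

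## I. INTRODUCTION

Transfer entropy [1] measures how much the past of a source $y$ improves the prediction of a target $x$ whose own past is already known. Spinney, Prokopenko and Lizier [2] formulated it in continuous time, where the two pasts are path segments $x^t_{t-s}$ and $y^t_{t-r}$ of real lengths $s$ and $r$. For a stationary spike train their rate is

$$
\dot T^{(s,r)}_{y\to x}=\mathbb E\left[\lambda_{x|y}[x^t_{t-s},y^t_{t-r}]\,\ln\frac{\lambda_{x|y}[x^t_{t-s},y^t_{t-r}]}{\lambda_x[x^t_{t-s}]}\right],\tag{1}
$$

where $\lambda_{x|y}$ and $\lambda_x$ are the spike rates with and without knowledge of the source. The formalism has since been developed mathematically [3], extended to information storage [4] and turned into an estimator for neural data [5].

How long must the target window be? For the numerator in Eq. (1) this can be read off the model, but the coarse grained rate $\lambda_x$ is harder. Suppose that a memoryless source acts on the target for a time $\tau$, and that the target affects neither the source nor itself. It is tempting to conclude that $\lambda_x$ stops changing once $s\ge\tau$, and Appendix D of Ref. [2] draws this conclusion for its numerical example. We show that it does not hold there, and that no longer finite window repairs it. The obstruction turns out to be general.

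It is well known that hiding a variable tends to create memory. Algebraic tests decide whether a function of a finite Markov chain is Markov [6]. For jointly Markov chains in discrete time, Schamberg and Coleman [7] showed that, unless a graphical condition holds, the Markov assumption made by directed information estimators is valid only on a null set of parameters. Filter stability bounds the influence of remote observations from above [8]. Among point processes, Kingman [9] determined the Cox processes that are also renewal processes, and Baddeley, van Lieshout and Møller [10] studied the Markov properties of cluster processes. Each of these results is generic, or restricts the hidden process or the form of the memory.

There are also real exceptions. In discrete time, a noisy copy of an independent sequence has no memory at all. In continuous time, the Widom–Rowlinson process is both a Cox process and a Markov point process of finite range [11,12]. We show that in continuous time the exceptions can be excluded, and in one case classified, with no model for the source beyond stationarity. We know of no earlier result of this generality.

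In Sect. II we show that a flat stretch in the dependence on $s$ makes the likelihood factorize, and we state a rigidity principle for such factorizations. We apply it to jump processes in Sect. III, to spike trains in Sect. IV and to signals in white noise in Sect. V. Section VI returns to the example of Ref. [2] and constructs two systems for which a finite window does suffice. The longer derivations are in the appendices.

## II. HISTORY WINDOWS IN CONTINUOUS TIME

### A. Feedforward systems

The pair $(x,y)$ is jointly stationary throughout, and $y$ has an arbitrary state space. A *drive* is a fixed functional of $y^t_{t-\tau}$, with $0<\tau\le\infty$, which is predictable and continuous in probability as a process in $t$. It *fluctuates* if it is not almost surely a deterministic constant. All systems are feedforward: conditionally on the whole path of $y$, the target evolves with the drives as prescribed time dependent parameters. We fix $r\ge\tau$ and write $\dot T^{(s)}$ for $\dot T^{(s,r)}_{y\to x}$.

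Suppose first that the target makes transitions of finitely many types $e$, at rates $w_e(t)$ determined by the two windows. Put $w^{(s)}_e(t)=\mathbb E[w_e(t)\,|\,x^t_{t-s}]$. The rate given in Ref. [2] is then

$$
\dot T^{(s)}=\sum_e\mathbb E\left[w_e\ln w_e-w^{(s)}_e\ln w^{(s)}_e\right].\tag{2}
$$

We also consider $dx_t=Z_t\,dt+dB_t$, where $Z$ is a square-integrable drive and $B$ is a standard Brownian motion independent of $y$. As for a counting process, a window of $x$ means its increments. With $Z^{(s)}_t=\mathbb E[Z_t\,|\,x^t_{t-s}]$, the mean rate of the pathwise transfer entropy takes the Girsanov form

$$
\dot T^{(s)}=\tfrac12\,\mathbb E\left[Z_t^2-(Z^{(s)}_t)^2\right].\tag{3}
$$

In both cases $\dot T^{(s)}$ is nonincreasing in $s$, by Jensen's inequality.

---

**Definition 1.** *An interval $[s,s']$, with $0<s<s'\le\infty$, is a* plateau *if $\dot T^{(s)}=\dot T^{(s')}$. A finite window $s$ is* sufficient *if $[s,\infty]$ is a plateau.*

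---

By strict convexity, all windows in a plateau give the same coarse grained rate or drift, almost surely. Let $p_I$ be the density of the target's path on an interval $I$, with the source averaged out. It is taken with respect to Lebesgue measure on the transition times, or with respect to Wiener measure. Call $a\le b\le c\le d$ *admissible* if $c-b\ge s$ and $d-a\le s'$.

The ratio $p_{[a,d]}/p_{[a,c]}$ is the conditional density of the path on $(c,d]$. The standard likelihood formulas [2,13,14] express it through the rates $w_e^{(t-a)}(t)$, or the drift $Z_t^{(t-a)}$, for $c<t\le d$. The same holds with $b$ in place of $a$, and both $t-a$ and $t-b$ lie in the plateau. A plateau therefore implies that, for admissible endpoints and almost every path,

$$
p_{[a,d]}\,p_{[b,c]}=p_{[a,c]}\,p_{[b,d]}.\tag{4}
$$

### B. A rigidity principle

We shall continue Eq. (4) analytically from observed paths to complex test functions. Let $\mathcal C$ be the space of continuous, compactly supported, complex functions on $\mathbb R$. Let $\ell$ be a stationary measurable real process. Let $\rho_I>0$ be random weights, indexed by compact intervals and jointly stationary with $\ell$, such that

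$$
\mathbb E\left[\rho_I\exp\Big(q\int_I|\ell_t|\,dt\Big)\right]<\infty\qquad\text{for all }q\ge0.\tag{5}
$$

For $f\in\mathcal C$ define

$$
\Phi_I(f)=\frac{\mathbb E\left[\rho_I\exp\int_I f(t)\,\ell_t\,dt\right]}{\mathbb E[\rho_I]}.\tag{6}
$$

---

**Proposition 1.** *Let $0<s<s'\le\infty$, and suppose that for all admissible endpoints*

$$
\Phi_{[a,d]}\,\Phi_{[b,c]}=\Phi_{[a,c]}\,\Phi_{[b,d]}\qquad\text{on }\mathcal C.\tag{7}
$$

*(a) If $\ell$ is bounded, then it almost surely equals a deterministic constant at almost every time.*

*(b) If $s'=\infty$, then there is a translation invariant function $M$ on $\mathcal C$, with $M(0)=1$ and without zeros, such that*

$$
\Phi_{[a,d]}(f+g)\,M(f)=\Phi_{[a,d]}(f)\,M(f+g)\tag{8}
$$

*for all $f\in\mathcal C$ and all $g\in\mathcal C$ supported in $[a+s,d-s]$. In particular, $\Phi_{[a,d]}(g)=M(g)\neq0$.*

---

The proof is in Appendix A, and its idea is as follows. Equation (7) lets us glue the $\Phi_I$ into one translation invariant product $M$, each factor of which involves only a bounded stretch of time. A sheet of zeros or poles of $M$ comes from one factor, so it is attached to a definite stretch of time. A very small translation must carry the sheet to itself, because no other sheet is nearby. But many small translations carry any stretch of time off itself, so there is no such sheet. A Laplace transform without zeros is very rigid, and for a bounded variable it forces the variable to be constant.

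The need for arbitrarily small translations explains why the results below fail in discrete time.

## III. JUMP PROCESSES

Let the target move on a finite, strongly connected directed graph, with loops and parallel edges allowed. Its history records the states visited and the edges used. An edge $e:i\to j$ is taken at rate $w_e(t)=W_e(t)\,1\{x_t^-=i\}$, where each $W_e$ is a drive. The escape rate $\lambda_i(t)$ is the sum of $W_e(t)$ over the edges that start at $i$.

---

**Proposition 2.** *Suppose that all the $W_e$ lie between two positive constants. Then $\dot T^{(s)}$ is strictly decreasing on $0<s\le\infty$ in each of the following cases:*

*(a) the product of the rates along some closed walk fluctuates;*

*(b) some rate fluctuates, and all rates are Lipschitz in time with a deterministic constant.*

---

To see where the cycles come from, imagine that the target runs around a closed walk almost instantaneously at time $t$. This multiplies the conditional likelihood by the product of the rates along the walk. Such paths are rare, but Eq. (4) is exact and must hold for them too. Repeating the circuit produces every power of the product, and these powers determine the functional (6). Appendix B gives the details.

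Part (a) leaves only a narrow possibility. A plateau requires that $W_e(t)=\kappa_e\,v_j(t)/v_i(t)$ for every edge $e:i\to j$, with constants $\kappa_e$ and positive drives $v_i$. In Sect. VI B we show that this exception does occur when the rates are discontinuous.

## IV. APPLICATION TO SPIKE TRAINS

A Cox spike train corresponds to a graph with one vertex and one loop, so the exception cannot arise. We can also include relative refractoriness, using the multiplicative model [15]

$$
\lambda_{x|y}(t)=\Lambda_t\,h(t-t^x).\tag{9}
$$

Here $\Lambda$ is a drive and $t^x$ is the time of the last target spike. The recovery function $h$ is continuous on $[0,\infty)$, positive on $(0,\infty)$ and equal to $1$ on $[\tau^r,\infty)$. It may vanish at $0$. The Cox case is $h\equiv1$, $\tau^r=0$.

---

**Proposition 3.** *If $\Lambda$ in Eq. (9) fluctuates and lies between two positive constants, then $\dot T^{(s)}$ is strictly decreasing on $\tau^r<s\le\infty$.*

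---

Every such finite window thus overstates the full-history rate, and every extension of the window reduces the error. This has a consequence for network inference. Let $x'$ be a copy of the target delayed by $s$. A window of length $u$ on $x'$ and one of length $s$ on $x$ together form a window of length $s+u$ on $x$. Hence $\dot T^{(s,u)}_{x'\to x}=\dot T^{(s)}-\dot T^{(s+u)}$.

---

**Corollary 1.** *Under the assumptions of Proposition 3, $\dot T^{(s,u)}_{x'\to x}>0$ for every finite $s>\tau^r$ and every $u>0$, although the rate from $x'$ to $x$ with the full target history is zero.*

---

Some condition on low firing rates is necessary, as the Widom–Rowlinson process suggests. The next result locates the threshold.

---

**Proposition 4.** *Consider a Cox spike train with a fluctuating drive $\Lambda>0$.*

*(a) Suppose that $\mathbb E[\exp(\delta\Lambda_0)]<\infty$ for some $\delta>0$, and that*

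$$
\lim_{q\to\infty}\frac1q\ln\ln\left(3+\mathbb E[\Lambda_0^{-q}]\right)=0.\tag{10}
$$

*Then no finite window is sufficient.*

*(b) For every $\epsilon>0$ and every finite $\tau>0$, there are a stationary source and a fluctuating drive $0<\Lambda\le1$ for which the limit in Eq. (10) equals $\epsilon$ and the window $s=\tau$ is sufficient.*

---

Condition (10) asks that the lower tail of $\ln\Lambda$ be lighter than a Poisson tail. It holds whenever there is a positive baseline rate, however small. It also holds for a logistic function of a stationary Gaussian process. Propositions 3 and 4(a) are proved in Appendix C, and Proposition 4(b) in Sect. VI C.

## V. SIGNALS IN WHITE NOISE

For $dx_t=Z_t\,dt+dB_t$ the likelihood itself supplies the growth bound that we need. No tail condition is required, and the sufficient windows can be classified. We write $\hat k(\omega)=\int k(t)e^{-i\omega t}dt$, and normalize spectral densities so that the white noise $dB_t/dt$ has density $1$.

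---

**Proposition 5.** *Let $Z$ be a square-integrable drive.*

*(a) The window $s$ is sufficient if and only if $Z$ is Gaussian, with any mean and with spectral density*

$$
S(\omega)=\frac{\hat k(\omega)}{1-\hat k(\omega)},\tag{11}
$$

*where $k$ is real, even and continuous, vanishes outside $[-s,s]$, and satisfies $0\le\hat k<1$.*

*(b) If $Z$ is bounded and fluctuates, then $\dot T^{(s)}$ is strictly decreasing on $0<s\le\infty$.*

---

The case $k=0$ is a constant drive. Within the Gaussian class, the link between finite memory and a reciprocal spectrum of exponential type is classical [16]. The new content of part (a) is that Gaussianity is forced. In the language of filtering, the optimal causal filter of a non-Gaussian stationary signal of finite power, observed in independent white noise, never has finite memory. The proof is in Appendix D.

## VI. EXAMPLES

### A. A Poisson source with a coupling of finite range

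In Sect. V B of Ref. [2] the source is a Poisson process. The target fires at a baseline rate of $0.5$, raised by at most $5$ during a time $t_{\rm cut}=1$ after the latest source spike. Proposition 3 applies with $h\equiv1$ and gives

$$
\dot T^{(t_{\rm cut})}>\dot T^{(s)}>\dot T^{(\infty)}\qquad\text{for }t_{\rm cut}<s<\infty.
$$

The identity $\lambda_x[x^t_{t-s}]=\lambda_x[x^t_{t-t_{\rm cut}}]$ stated in Appendix D of Ref. [2] therefore fails for every $s>t_{\rm cut}$. The numerical scheme given there remains valid for the window $s=t_{\rm cut}$.

No feedback is needed to produce this memory. An old target spike is evidence for an old source spike. That source spike may also account for a more recent target spike, which is then weaker evidence that the source is active now.

### B. A two-state sensor that needs no history

Let $y\in\{-1,1\}$ flip at rate $1$. Let $x\in\{-1,1\}$ flip at rate $\gamma>1$ when $x\ne y$, and at rate $1/\gamma$ when $x=y$. The product of the rates around the only cycle is $1$.

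Given $x_t$, the stationary odds of agreement to disagreement are $\gamma:1$. Between jumps of the target, the unnormalized posterior weights obey

$$
\dot q_==q_{\ne}-(1+\gamma^{-1})\,q_=,\qquad \dot q_{\ne}=q_=-(1+\gamma)\,q_{\ne}.
$$

The vector $(\gamma,1)$ is an eigenvector of this system. A jump of the target maps $(q_=,q_{\ne})$ to $(\gamma q_{\ne},q_=/\gamma)$, which also fixes $(\gamma,1)$. The posterior odds thus never change, the coarse grained flip rate is $1$, and

$$
\dot T^{(s)}=\frac{\gamma-1}{\gamma+1}\ln\gamma>0\qquad\text{for every }s>0.
$$

This is an instance of the intertwining of Rogers and Pitman [17]. It shows that the regularity assumption in Proposition 2(b) cannot simply be dropped.

### C. Multiplicative inhibition

We now prove Proposition 4(b), using a soft, one-sided version of the Widom–Rowlinson model [11]. Let $y$ be a spike train with $n_t$ spikes in $[t-\tau,t)$, and put $\Lambda_t=e^{-\epsilon n_t}$. We choose the law of $y$ so that it cancels the waiting time factor in the likelihood of $x$.

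Let $\mathbb E_\Pi$ denote expectation for a unit rate Poisson source. On square-integrable functions of a window of length $\tau$, define the semigroup

$$
(U_t\varphi)(\omega)=\mathbb E_\Pi\left[e^{\int_0^t\Lambda}\,\varphi(y^t_{t-\tau})\,\Big|\,y^0_{-\tau}=\omega\right].
$$

The kernel of $U_\tau$ with respect to the Poisson law lies between $1$ and $e^\tau$. By Jentzsch's theorem [18], such an operator and its adjoint have a simple leading eigenvalue with positive eigenfunctions $\varphi$ and $\psi$. The kernel bounds keep these between positive constants. Since $U_t$ commutes with $U_\tau$, there is a constant $\beta$ with $U_t\varphi=e^{\beta t}\varphi$ and $U_t^*\psi=e^{\beta t}\psi$ for all $t\ge0$.

Normalize so that $\langle\psi,\varphi\rangle=1$. Relative to the Poisson law on $[a-\tau,d)$, the densities

$$
\psi(y^a_{a-\tau})\,\exp\Big(\int_a^d(\Lambda_t-\beta)\,dt\Big)\,\varphi(y^d_{d-\tau})\tag{12}
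$$

are then consistent, and they define a stationary source. The law of $n_0$ is within constant factors of a Poisson law of mean $\tau$. Hence $\ln\mathbb E[\Lambda_0^{-q}]=\tau(e^{\epsilon q}-1)+O(1)$, and the limit in Eq. (10) is $\epsilon$.

Now observe the target on $[a,d)$, where $d-a\ge\tau$. Let $m(u)$ count the observed spikes in $(u,u+\tau]$. The likelihood given $y$ is $e^{-\int_a^d\Lambda}\prod_{u\in y}e^{-\epsilon m(u)}$, so Bayes' rule gives

$$
\lambda_x[x_a^d]=\frac{\mathbb E_\Pi\left[\Lambda_d\,\psi(y^a_{a-\tau})\,\varphi(y^d_{d-\tau})\prod_{u\in y}e^{-\epsilon m(u)}\right]}{\mathbb E_\Pi\left[\psi(y^a_{a-\tau})\,\varphi(y^d_{d-\tau})\prod_{u\in y}e^{-\epsilon m(u)}\right]}.
$$

The Poisson spikes before and after $d-\tau$ are independent, so the contribution of the earlier ones cancels. What remains depends only on $x^d_{d-\tau}$. By martingale convergence the same holds for the infinite past, and the window $\tau$ is sufficient. ∎

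By Proposition 3, adding any positive constant to this firing rate makes $\dot T^{(s)}$ strictly decreasing.

## VII. CONCLUSION

The range of a coupling does not bound the target history that transfer entropy requires. For a Cox spike train whose rate fluctuates between positive bounds, and for the jump processes of Proposition 2, each additional stretch of history lowers the transfer entropy rate, whatever the stationary source. An estimator aimed at the full-history rate of these systems must let its window grow or use a model of the hidden drive. In white noise, the only drives that admit a finite window are the Gaussian ones of Eq. (11).

Our arguments show that the truncation error is positive, but they do not bound its size, which may be very small. They do not cover feedback or absolute refractory periods. We have also not classified the exceptional jump processes with constant cycle products and irregular rates.

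## Appendix A: Proof of the rigidity principle

Give $\mathcal C$ the supremum norm and write $\theta_tf=f(\cdot-t)$. By Eq. (5), each $\Phi_I$ is Lipschitz on bounded sets and entire on finite dimensional subspaces. It depends only on the restriction of $f$ to $I$. It satisfies $\Phi_I(0)=1$ and $\Phi_{I+t}(\theta_tf)=\Phi_I(f)$.

**Step 1: a translation invariant product.** Fix $f$ and evaluate all functionals at $zf$, as germs at $z=0$. Every $\Phi_I$ is then invertible. For $0\le d-c\le s'-s$ put

$$
R(c,d)=\Phi_{[c-s,d]}/\Phi_{[c-s,c]}.
$$

For $c\le c'\le d$, Eq. (7) with endpoints $(c-s,c'-s,c',d)$ gives $R(c,c')R(c',d)=R(c,d)$.

Take a locally finite partition $(t_n)$ of $\mathbb R$ into bounded intervals of length at most $s'-s$, and set $M=\prod_nR(t_n,t_{n+1})$. All but finitely many factors equal $1$. The product is unchanged by refinement, so it is independent of the partition and hence translation invariant.

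Fix a finite $\eta\in(0,s'-s]$ and choose $t_n=n\eta$. Then $M=F/G$, where

$$
F=\prod_{n\in\mathbb Z}\Phi_{[n\eta-s,(n+1)\eta]},\qquad G=\prod_{n\in\mathbb Z}\Phi_{[n\eta-s,n\eta]}.\tag{A1}
$$

Clearing denominators and continuing to $z=1$ gives

$$
F(\theta_tf)\,G(f)=F(f)\,G(\theta_tf)\qquad(f\in\mathcal C,\ t\in\mathbb R).\tag{A2}
$$

**Step 2: a sheet of zeros or poles.** Call a pair $(f,g)$ *unbalanced* if $F(f+zg)$ and $G(f+zg)$ vanish to finite but different orders at $z=0$. We claim that no such pair exists. Suppose otherwise, and choose an unbalanced pair $(f_0,g)$ whose orders $p\ne q$ have the least possible sum.

Take a closed disc $\Delta$ about $0$ in which $(FG)(f_0+zg)$ has no other zero. Let $\mathcal B=\{f:\|f-f_0\|<\epsilon\}$. Only finitely many intervals in Eq. (A1) meet the supports of $f_0$ or $g$. For small $\epsilon$, Rouché's theorem shows that each of the corresponding factors, evaluated at $f+zg$, has no zero on $\partial\Delta$ and has the same number of zeros in $\Delta$ for all $f\in\mathcal B$. Every other factor equals $\Phi_I(f-f_0)$. These are all nonzero for small $\epsilon$, by translation covariance, because the intervals have only two lengths.

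Thus, for $f\in\mathcal B$, the functions $F(f+zg)$ and $G(f+zg)$ have $p$ and $q$ zeros in $\Delta$. Their orders must differ at some point $\zeta(f)\in\Delta$. By minimality, the two orders there sum to $p+q$. So $\zeta(f)$ is the only zero of $(FG)(f+zg)$ in $\Delta$.

Let $\Phi_J$ be a factor for which $\Phi_J(f_0+zg)$ vanishes at $0$, to order $n\ge1$. Then

$$
\zeta(f)=\frac1{2\pi in}\oint_{\partial\Delta}z\,\frac{\partial_z\Phi_J(f+zg)}{\Phi_J(f+zg)}\,dz.\tag{A3}
$$

Hence $\zeta$ is continuous, is holomorphic on finite dimensional slices of $\mathcal B$, and depends only on the restriction of $f$ to $J$. Also $\zeta(f_0+wg)=-w$ for small $w$.

**Step 3: translating the sheet.** If both $f$ and $\theta_tf$ lie in $\mathcal B$, then

$$
\zeta(f)=0\iff\zeta(\theta_tf)=0.\tag{A4}
$$

Indeed, suppose that $\zeta(f)=0$ and $\zeta(\theta_tf)\ne0$. Then $F(\theta_tf)G(\theta_tf)\ne0$, and Eq. (A2) applied to $f+zg$ gives $p=q$, which is false. The other implication follows on replacing $t$ by $-t$.

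Call $u\in\mathcal C$ *idle* if the directional derivative $\partial_u\zeta$ vanishes throughout $\mathcal B$. Choose $t_0>0$ such that $\|\theta_tf_0-f_0\|<\epsilon/2$ for $|t|\le t_0$. We show that if $|t|\le t_0$ and $\theta_tu$ is idle, then $u$ is idle.

For $f$ near $f_0$ put $f^*=f+\zeta(f)g$, so that $\zeta(f^*)=0$. For small $w$, both $f^*$ and $f^*+wu$ lie within $\epsilon/2$ of $f_0$, so their translates by $t$ lie in $\mathcal B$. Using Eq. (A4), then idleness, then Eq. (A4) again, we find

$$
\zeta(\theta_tf^*)=0,\qquad\zeta(\theta_tf^*+w\,\theta_tu)=0,\qquad\zeta(f^*+wu)=0.
$$

The last equality gives $\Phi_J(f+wu+\zeta(f)g)=0$, that is, $\zeta(f+wu)=\zeta(f)$. So $\partial_u\zeta$ vanishes near $f_0$. It vanishes on all of $\mathcal B$ by the identity theorem on complex lines through $f_0$.

For large $t$, the function $\theta_tg$ vanishes on $J$ and is therefore idle. Since $t_0$ does not depend on $u$, finitely many steps show that $g$ is idle. This contradicts $\partial_g\zeta(f_0)=-1$ and proves the claim.

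**Step 4: conclusions.** By the claim, $F(zf)$ and $G(zf)$ have the same zeros with the same multiplicities. Their ratio $M(zf)$ is thus entire and has no zeros, and its value at $z=1$ defines $M(f)$.

For (a), take a real $f$ supported in an open interval that contains no endpoint of any interval in Eq. (A1). Put $L=\int f\ell$. Each factor of $F(zf)$ or $G(zf)$ is either $1$ or the Laplace transform of a probability law equivalent to that of $L$. The support of $f$ lies in exactly one more of the intervals of $F$ than of those of $G$. Therefore, for real $z$,

$$
\lim_{z\to+\infty}\frac{\ln M(zf)}z=\operatorname{ess\,sup}L,\qquad\lim_{z\to-\infty}\frac{\ln M(zf)}z=\operatorname{ess\,inf}L.
$$

Since $\ell$ is bounded, $F(zf)$ and $G(zf)$ are of exponential type. Hadamard's factorization theorem then gives $M(zf)=e^{\alpha z}$ for some $\alpha$. The two limits agree, so $L$ is deterministic. By stationarity and a partition of unity, $\int f\ell=\mathbb E[\ell_0]\int f$ almost surely for every $f\in\mathcal C$. This proves (a).

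For (b), return to germs and use a partition that contains $a+s$ and $d$. The factors between these points multiply to $\Phi_{[a,d]}/\Phi_{[a,a+s]}$. The remaining factors, and $\Phi_{[a,a+s]}$, depend only on $f$ outside $(a+s,d-s)$. So $M/\Phi_{[a,d]}$ has the same germ along $zf$ as along $z(f+g)$. Clearing denominators and continuing to $z=1$ gives Eq. (8). ∎

## Appendix B: Derivation for jump processes

**Two copies of the source.** We use the following device here and in Appendices C and D. Let $(\ell',\rho')$ be an independent copy of $(\ell,\rho)$, and fix admissible endpoints. Define two finite measures on functions $\Xi$ on $[a,d]$:

- $\sigma_1$ is the law of $\ell\,1_{[a,d]}+\ell'\,1_{[b,c]}$, weighted by $\rho_{[a,d]}\,\rho'_{[b,c]}$;
- $\sigma_2$ is the law of $\ell\,1_{[a,c]}+\ell'\,1_{[b,d]}$, weighted by $\rho_{[a,c]}\,\rho'_{[b,d]}$.

If $\int f\,\Xi$ has the same distribution under $\sigma_1$ and $\sigma_2$ for every $f\in\mathcal C$, then integrating its exponential gives Eq. (7). The case $f=0$ accounts for the normalizations.

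**Proof of Proposition 2(a).** Suppose that there is a plateau. Let $\pi_i(t)=\mathbb P(x_t=i\,|\,y)$, which is positive by strong connectivity and the bounds on the rates. A path on $[a,d]$ that uses edges $e_1,\dots,e_n$ at times $t_1<\dots<t_n$ has density

$$
p_{[a,d]}=\mathbb E\left[\pi_{x_a}(a)\prod_{m=1}^nW_{e_m}(t_m)\,\exp\Big(-\int_a^d\lambda_{x_t}(t)\,dt\Big)\right],\tag{B1}
$$

where the path is fixed and the expectation is over $y$. This is positive, and it extends continuously to $t_1\le\dots\le t_n$. Hence Eq. (4) holds for every path with no transition at $a,b,c,d$, including limiting paths with simultaneous transitions.

Fix a closed walk $\Gamma$ from a vertex $o$, and put

$$
\ell_t=\sum_{e\in\Gamma}\ln W_e(t),\qquad\rho_{[a,d]}=\pi_o(a)\exp\Big(-\int_a^d\lambda_o\Big).\tag{B2}
$$

Consider a path that stays at $o$, except for $n_j\ge0$ instantaneous circuits of $\Gamma$ at each of finitely many times $t_j\in(a,d)\setminus\{b,c\}$. For this path,

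$$
p_I=\mathbb E\Big[\rho_I\exp\sum_{t_j\in I}n_j\,\ell_{t_j}\Big].
$$

Equation (4) now says that the vector $(\exp\Xi(t_j))_j$ has the same mixed moments under $\sigma_1$ and $\sigma_2$. The vector is bounded, so it has the same distribution under both.

Since $\ell$ is continuous in $L^1$, Riemann sums converge to $\int f\,\Xi$ in measure, and Eq. (7) follows. By Proposition 1(a) and stationarity, $\ell_t$ is a deterministic constant. Thus no product along a closed walk fluctuates. ∎

**Proof of Proposition 2(b).** Suppose again that there is a plateau, so that all products along closed walks are constant. Fix $o$. For each $i\ne o$, fix a walk from $o$ to $i$ and a walk back. Let $v_i(t)$ be the product of the rates along the outward walk, and let $v_o=1$. The product along the return walk is then a constant multiple of $1/v_i(t)$. Completing an edge $e:i\to j$ to a closed walk through $o$ gives $W_e=\kappa_ev_j/v_i$, with a constant $\kappa_e>0$.

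Fix $i\ne o$. Let a path move instantaneously from $o$ to $i$ at time $t$, and return instantaneously at time $t'$. Up to a deterministic constant, this excursion multiplies the integrand in Eq. (B1) by

$$
\frac{v_i(t)}{v_i(t')}\exp\int_t^{t'}(\lambda_o-\lambda_i)=\exp\int_t^{t'}\ell,\qquad\text{where now}\quad\ell=\lambda_o-\lambda_i-\frac{\dot v_i}{v_i}.
$$

By the Lipschitz assumption, this $\ell$ is bounded and stationary. Use finitely many disjoint excursions that avoid $a,b,c,d$. Their constants cancel in Eq. (4). With $\rho$ as in Eq. (B2), we obtain Eq. (7) with $f$ replaced by the indicator of the union of the excursions.

Every continuous $f$ with $0\le f\le1$ is a weak-* limit of such indicators on $[a,d]$, so Eq. (7) holds for these $f$ by bounded convergence. A general $f\in\mathcal C$ has the form $\sum_{m=1}^4z_mf_m$ with $0\le f_m\le1/4$. Both sides of Eq. (7) are entire in $z$ and agree on $[0,1]^4$, so they agree everywhere.

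Proposition 1(a) now shows that $\ell$ equals a constant $c_i$. With $c_o=0$, we have for every $i$ and almost every $t$

$$
\dot v_i=\lambda_ov_i-(Av)_i,\qquad(Av)_i=c_iv_i+\sum_{e:i\to j}\kappa_ev_j.
$$

Hence $v(0)$ is a positive multiple of $\exp(tA)\,v(t)$ for every $t>0$. The constant matrix $A$ is irreducible with nonnegative off-diagonal entries, and $v(t)$ stays in a compact subset of the open positive orthant. Letting $t\to\infty$, the Perron–Frobenius theorem shows that $v(0)$ is proportional to the Perron vector of $A$. Since $v_o=1$, the vector $v(0)$ is deterministic, and so is every rate. ∎

## Appendix C: Derivation for spike trains

**Proof of Proposition 3.** Suppose that there is a plateau with $s>\tau^r$. Let $\alpha>0$ be the time since the last target spike at time $a$, and put

$$
\chi(a,t)=\mathbb E\left[h(\alpha+t-a)\exp\Big(-\int_a^t\Lambda_u\,h(\alpha+u-a)\,du\Big)\,\Big|\,y\right].
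$$

This is bounded and continuous in $t\ge a$, and $\chi(a,a)>0$. For spikes $t_1<\dots<t_n$ in $[a,d]$, with $n\ge1$,

$$
p_{[a,d]}=\prod_{m=2}^nh(t_m-t_{m-1})\;\mathbb E\left[\tilde\rho_{[a,d]}\prod_{m=1}^n\Lambda_{t_m}\right],\tag{C1}
$$

where

$$
\tilde\rho_{[a,d]}=\chi(a,t_1)\exp\Big(-\int_{t_1}^d\Lambda_t\,h(t-t^x)\,dt\Big).
$$

If there is a spike in $(b,c)$, the positive prefactors in Eq. (C1) cancel from Eq. (4). The remaining identity extends by continuity to coincident spikes.

Place $n_j\ge1$ spikes at each point $t_j$ of a grid of small spacing $\Delta t$ that avoids $a,b,c,d$. The weights $\tilde\rho_I$ depend on the grid but not on the $n_j$. Moments with all $n_j\ge1$ determine a finite measure on a compact subset of the open positive orthant. The argument with two copies therefore shows that the quantities

$$
\mathbb E\Big[\tilde\rho_I\exp\sum_{t_j\in I}z_j\ln\Lambda_{t_j}\Big]
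$$

satisfy the identity (4) for all complex $z_j$.

Take $z_j=f(t_j)\Delta t$ and let $\Delta t\to0$. By bounded convergence we obtain Eq. (7), with

$$
\ell=\ln\Lambda,\qquad\rho_{[a,d]}=\chi(a,a)\exp\Big(-h(0)\int_a^d\Lambda\Big).
$$

Proposition 1(a) shows that $\Lambda$ does not fluctuate. ∎

**Proof of Proposition 4(a).** We use Ostrovskii's theorem [19,20]. It states that an entire characteristic function $\phi$ that has no zeros and satisfies $\ln^+\ln^+|\phi(z)|=o(|z|)$ belongs to a normal, possibly degenerate, law.

Suppose that a finite window $s$ is sufficient. Put $\ell=\ln\Lambda$ and $\rho_I=\exp(-\int_I\Lambda)$. For $q\ge1$ we have $q\ell^+-e^\ell\le q\ln q$. Jensen's inequality and stationarity then give

$$
\mathbb E\left[\rho_I\exp\Big(q\int_I|\ell|\Big)\right]\le q^{\,q|I|}\left(1+\mathbb E[\Lambda_0^{-q|I|}]\right),\tag{C2}
$$

so Eq. (5) holds.

All moments of $\Lambda$ are finite, so the densities $p_I$ are again continuous. As in Appendix B, the vector $X=(\exp\Xi(t_j))_j$ has the same moments under $\sigma_1$ and $\sigma_2$. To identify its distribution we use the symmetrization behind Hardy's moment criterion. We have $\sqrt{X_j}\le1+\Lambda_{t_j}+\Lambda'_{t_j}$. With independent fair signs, the vector $(\pm\sqrt{X_j})_j$ therefore has an exponential moment, and each of its mixed moments is either zero or a moment of $X$. These moments determine its distribution, and hence that of $X$. The process $\ell$ is integrable and continuous in $L^1$, so Eq. (7) follows as before.

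Take $g\in\mathcal C$ with $0\le g\le1$, and choose $I=[a,d]$ so that $g$ is supported in $[a+s,d-s]$. The function $z\mapsto\Phi_I(izg)$ is the characteristic function of $\int g\ell$ under the law weighted by $\rho_I$. It has no zeros, by Proposition 1(b). It satisfies Ostrovskii's growth condition, by Eqs. (C2) and (10). So $\int g\ell$ is normal under this law.

On the other hand, $\Phi_I(qg)\le q^{\,q|I|}/\mathbb E[\rho_I]$ for $q\ge1$, because $g\ell\le\ell^+$. This excludes a positive variance. Since $\rho_I>0$, the variable $\int g\ell$ is also deterministic under the original law. This holds for every such $g$, so $\Lambda$ does not fluctuate. ∎

## Appendix D: Derivation for signals in white noise

**From a plateau to Eq. (7).** Put $\ell=Z$ and $\rho_I=\exp(-\frac12\int_IZ^2)$. Condition (5) holds because $q|Z|-Z^2/2\le q^2/2$. By the Cameron–Martin formula,

$$
p_I(x)=\mathbb E\Big[\rho_I\exp\int_IZ\,dx\Big]>0,
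$$

where $x$ is held fixed.

Regard $\sigma_1$ and $\sigma_2$ as measures on $L^2[a,d]$, and fix an orthonormal basis. Then $\int\Xi\,dx=\sum_n\Xi_n\xi_n$, where the $\xi_n$ are independent standard normal variables under Wiener measure. By Fubini's theorem, for almost every $\xi$ the series converges $(\sigma_1+\sigma_2)$-almost everywhere. Equation (4) says that the two measures

$$
\sigma_j^\xi=\exp\Big(\sum_n\Xi_n\xi_n\Big)\,\sigma_j,\qquad j=1,2,
$$

have the same finite mass for almost every $\xi$.

Fix $N$ and almost any $(\xi_n)_{n>N}$. The two masses are Laplace transforms in $(\xi_1,\dots,\xi_N)$. They are finite and equal almost everywhere, and hence everywhere by convexity. By uniqueness of Laplace transforms, $\sigma_1^\xi$ and $\sigma_2^\xi$ have the same marginal on the first $N$ coordinates. For almost every $\xi$ this holds for all $N$, so $\sigma_1^\xi=\sigma_2^\xi$. Dividing by the common positive density gives $\sigma_1=\sigma_2$, and Eq. (7) follows.

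Proposition 5(b) is now a consequence of Proposition 1(a).

**Necessity in Proposition 5(a).** Let $s$ be sufficient. In what follows, test functions are real, and norms and inner products are those of $L^2$. Let $g\in\mathcal C$ be supported in $[a+s,d-s]$, let $I=[a,d]$, and let $\mathbb Q_I$ be the probability law weighted by $\rho_I$.

The function $M(zg)=\Phi_I(zg)$ has no zeros and is bounded by a constant times $\exp(|z|^2\|g\|^2/2)$. By Hadamard's theorem, it is the exponential of a polynomial of degree at most two. The coefficients are given by the mean and covariance of $Z$ under $\mathbb Q_I$, which are continuous functions of time because $\rho_I\le1$. Since $M$ is translation invariant and does not depend on $I$,

$$
M(g)=\exp\Big(m\int g+\tfrac12\langle g,Kg\rangle\Big),\tag{D1}
$$

where $m$ is a constant and $K$ is convolution with a continuous covariance function $k$. Taking $f=0$ on $I$ in Eq. (8) gives $M(f+g)=M(f)M(g)$. Hence $k$ vanishes outside $[-s,s]$.

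It remains to remove the weight. By Eqs. (8) and (D1), for every $f$,

$$
\Phi_I(f+g)/M(g)=\Phi_I(f)\,e^{\langle f,Kg\rangle}.
$$

Thus the law of $Z$ in $L^2(I)$ under $e^{\langle g,Z\rangle}M(g)^{-1}\mathbb Q_I$ equals the law of $Z+Kg$ under $\mathbb Q_I$. Integrate the nonnegative functional $u\mapsto\exp(\frac12\int_I(u-Kg)^2)$ against both laws. The weight $\rho_I$ cancels, and $Kg$ is supported in $I$, so

$$
\mathbb E\left[e^{\langle g-Kg,Z\rangle}\right]=\exp\Big(m\int g+\tfrac12\langle g-Kg,Kg\rangle\Big).\tag{D2}
$$

This holds for every real $g\in\mathcal C$, since $I$ can be chosen to suit $g$. Replacing $g$ by its multiples shows that $\langle g-Kg,Z\rangle$ is Gaussian under the original law.

Let $\mu$ be the finite spectral measure of $Z-\mathbb E[Z]$. Comparing variances in Eq. (D2) gives

$$
(1-\hat k)^2\,d\mu=\hat k\,(1-\hat k)\,\frac{d\omega}{2\pi}.
$$

We have $\hat k\ge0$ because $k$ is a covariance, and this identity then gives $\hat k\le1$. The function $1-\hat k$ is analytic and tends to $1$ at infinity. At a real zero of it, $\hat k/(1-\hat k)$ would not be locally integrable, contradicting the finiteness of $\mu$. Hence $\sup\hat k<1$, and $\mu$ has the bounded density (11).

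The operator $1-K$ is therefore invertible on $L^2(\mathbb R)$, so the functions $g-Kg$ are dense. Because the spectral density is bounded, every $\langle f,Z-\mathbb E[Z]\rangle$ is a mean square limit of Gaussian variables. Thus $Z$ is Gaussian.

**Sufficiency in Proposition 5(a).** We may take $Z$ to have mean zero. The spectral density of $dx/dt$ is $1+S=1/(1-\hat k)$. Hence, for $f,g\in L^2(\mathbb R)$,

$$
\operatorname{Cov}\Big(\int f\,dx,\int g\,dx\Big)=\langle(1-K)^{-1}f,g\rangle,\qquad\operatorname{Cov}\Big(Z_0,\int g\,dx\Big)=\langle(1-K)^{-1}k,g\rangle.
$$

Since $\|K\|<1$, there is a $u\in L^2$, supported in $[0,\infty)$, with $u-Ku=k$ on $(0,\infty)$. The function $f=k-u+Ku$ is then supported in $[-s,0]$. For every $g$ supported in $(-\infty,0]$,

$$
\operatorname{Cov}\Big(Z_0-\int f\,dx,\int g\,dx\Big)=\langle u,g\rangle=0.
$$

All these variables are jointly Gaussian, so $Z_0^{(\infty)}=\int_{-s}^0f\,dx=Z_0^{(s)}$. The window $s$ is therefore sufficient. ∎
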